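# Extended Newton's Method for Cone Inclusions on Riemannian Manifolds under Conditions on the Gram Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Robinson's extension of Newton's method for $f(p)\in K$, where $f$ is a $C^1$ map from a complete Riemannian manifold to $\mathbb R^n$ and $K$ is a closed convex cone. The Lipschitz condition on $Df$ is replaced by conditions on the Gram matrix $Df\,Df^*$. Our first theorem contains the semi-local theorem of Wang, Huang and Li. It also gives their estimates under an $L$-average condition on the Gram matrix alone, after $L$ is rescaled and their threshold is divided by a geometric factor. In Euclidean space this factor is $3$, and the estimates can fail with any smaller one. Our second theorem assumes a curvature bound and a sufficiently short first step. It gives quadratic convergence when the Gram matrix is Lipschitz only in the directions of the gradients and $2/3$-Hölder in those of $\ker Df$. This covers some maps whose derivative is only $1/3$-Hölder.

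## 1. INTRODUCTION

A system of nonlinear equalities and inequalities on a Riemannian manifold $M$ can be written as
$$f(p)\in K, \tag{1.1}$$
where $f:M\to\mathbb R^n$ is $C^1$ and $K$ is a nonempty closed convex cone. Robinson [12] introduced a Newton method for such inclusions in Banach spaces and proved a Kantorovich theorem for it. Wang, Huang and Li [13] gave the following Riemannian version, in which
$$\Lambda(p):=\{v\in T_pM : f(p)+Df(p)v\in K\}.$$

**Algorithm 1.1.** Start from $p_0\in M$. If $\Lambda(p_k)\neq\emptyset$, let $v_k$ be its element of least norm and put $p_{k+1}=\exp_{p_k}v_k$.

Their main result [13, Theorem 3.1] assumes that the convex process $W_{p_0}v=Df(p_0)v-K$ is onto. It also assumes the $L$-average Lipschitz condition of X. Wang [14], in the form
$$\|W_{p_0}^{-1}\|\,\|Df(q)P_{c,q,p}-Df(p)\|\le\int_{d(p_0,p)}^{d(p_0,p)+l(c)}L(u)\,du \tag{1.2}$$
on a ball about $p_0$. Here $c$ is a geodesic from $p$ to $q$, of length $l(c)$, and $P_{c,q,p}$ is parallel transport. If $\xi=\|W_{p_0}^{-1}\|\,d(f(p_0),K)$ is at most a number $b$ determined by $L$, the iterates are majorized by a scalar Newton sequence and converge to a solution.

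Several refinements are known. Argyros and George [1] weakened the criterion by using finer majorizing sequences. In linear spaces, Li and Ng relaxed surjectivity to quasi-regularity [8] and to a weak Robinson condition [9], and Ferreira [6] proved an affine invariant theorem under a majorant condition. Generalized equations on manifolds are treated in [10]. In each of these works the quadratic rate comes from a Lipschitz-type bound on $Df$ itself. For an $\alpha$-Hölder derivative, the classical theory (see, for example, [4]) gives order $1+\alpha$.

The aim of this paper is to obtain the quadratic rate without assuming any modulus of continuity for $Df$. We control only the inner products of the gradients of the constraints.

* Theorem 3.1 assumes an $L$-average condition on these inner products, which follows from (1.2) with the same $L$. This condition alone gives the estimates of [13], for a rescaled majorant, when $(2+\sigma)\xi\le b$. The number $\sigma\ge1$ measures the spreading of geodesics. An additional one-sided bound along the Newton directions permits any factor down to $1$, so the theorem contains [13, Theorem 3.1]. Surjectivity of $W_{p_0}$ is not required.
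* Theorem 4.1 allows the inner products to be merely $2/3$-Hölder in the directions of $\ker Df$. It needs a two-sided curvature bound, and its criterion involves an absolute constant that we do not compute.

For $f(x,y)=x+|y|^a/a$ near the origin, (1.2) requires $a\ge2$. Theorem 3.1 covers $a=3/2$ and Theorem 4.1 covers $a=4/3$, while for $1<a<4/3$ no uniform quadratic estimate holds. Section 5 proves these facts. It also shows that the factor $2+\sigma=3$ is optimal for the estimates in Euclidean space, and that the dependence on curvature cannot be removed. We do not claim that the threshold $b/(2+\sigma)$ is optimal for convergence alone.

The majorant technique is that of [14, 13], and the affine invariant formulation follows [9, 6]. A constant similar to $\sigma$ appears in [2]. Our main step is to compare the Newton geodesic with gradient lines. For this we borrow three ideas: the minimizing property of characteristics of Hamilton–Jacobi equations (see [5]), the regularity argument for geodesics of Hölder metrics [11], and John's principle that small strain forces a map to be nearly rigid [7]. The versions needed here are proved below.

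## 2. NOTIONS AND PRELIMINARIES

Throughout, $M$ is smooth, complete, connected and finite-dimensional; see [3] for the standard notions. We write $B(p,r)$ for the open metric ball. The norm of a convex process $T$ is $\sup\{d(0,Tx):\|x\|\le1,\ Tx\ne\emptyset\}$. For a real function $U$, put
$$\operatorname{lip}U(p):=\limsup_{q\to p}\frac{|U(q)-U(p)|}{d(p,q)}.$$

Let $K^\circ=\{\mu:\langle\mu,y\rangle\le0\text{ for all }y\in K\}$. For $\mu,\lambda\in\mathbb R^n$ define
$$f_\mu:=\langle\mu,f\rangle,\qquad X_\mu:=\operatorname{grad}f_\mu,\qquad G_{\mu\lambda}:=\langle X_\mu,X_\lambda\rangle=\langle\mu,Df\,Df^*\lambda\rangle .$$
We use the seminorms $\|\mu\|_p:=\|X_\mu(p)\|$ and $\|\mu\|_0:=\|\mu\|_{p_0}$. Let $H(p)$ be the closure of the convex cone $\{-X_\lambda(p):\lambda\in K^\circ\}$, and let
$$R_\mu(p,v):=f_\mu(\exp_pv)-f_\mu(p)-\langle X_\mu(p),v\rangle .$$
Finally, set
$$\sigma(r):=\sup\{\|(d\exp_p)_w\| : w\in T_pM,\ d(p_0,p)+\|w\|\le r\}.$$
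Then $1\le\sigma(r)<\infty$ by compactness, and $\sigma\equiv1$ on Euclidean spaces and round spheres.

**Lemma 2.1.**

(i) *If $\Lambda(p)\ne\emptyset$, its element of least norm lies in $H(p)$.*

(ii) *Let $v\in\Lambda(p)$, $q=\exp_pv$ and $\Delta\ge0$. If $R_\mu(p,v)\le\Delta\|\mu\|_q$ for all $\mu\in K^\circ$, then $\Lambda(q)$ contains a vector of norm at most $\Delta$.*

(iii) *If Algorithm 1.1 is well-defined and $\sum\|v_k\|<\infty$, then $\{p_k\}$ converges to a solution of (1.1).*

*Proof.* Since $K$ is the polar of $K^\circ$,
$$v\in\Lambda(p)\iff f_\mu(p)+\langle X_\mu(p),v\rangle\le0\ \text{ for all }\mu\in K^\circ. \tag{2.1}$$

(i) Let $v$ be the element of least norm and $v'$ its projection onto $H(p)$. Then $\langle X_\mu(p),v-v'\rangle\ge0$ for $\mu\in K^\circ$, so $v'\in\Lambda(p)$. As $\|v\|^2=\|v'\|^2+\|v-v'\|^2$, we get $v=v'$.

(ii) By (2.1), $f_\mu(q)\le\Delta\|\mu\|_q$ on $K^\circ$. If the compact convex set $\{f(q)+Df(q)w:\|w\|\le\Delta\}$ missed $K$, strict separation would give $\mu\in K^\circ$ with $f_\mu(q)-\Delta\|\mu\|_q>0$.

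(iii) The sequence is Cauchy. Pass to the limit in $f(p_k)+Df(p_k)v_k\in K$. ∎

A continuous gradient field has integral curves by Peano's theorem. We never need their uniqueness.

**Lemma 2.2.** *Let $g$ be $C^1$ on an open set $\Omega\subset M$, with $U=\frac12\|\operatorname{grad}g\|^2$ locally Lipschitz. Let $\gamma:[0,T]\to\Omega$ solve $\gamma'=-\operatorname{grad}g(\gamma)$. Suppose that $\operatorname{lip}U(\gamma(\tau))\le\kappa(\tau)$, where $\kappa$ is bounded and measurable. Then $\gamma'$ is Lipschitz and $\|\nabla_{\gamma'}\gamma'\|\le\kappa$ almost everywhere.*

*Proof.* Every $C^1$ curve $c:[0,T]\to\Omega$ satisfies
$$\int_0^T\Big(\tfrac12\|c'\|^2+U(c)\Big)=g(c(0))-g(c(T))+\tfrac12\int_0^T\|c'+\operatorname{grad}g(c)\|^2 .$$
So $\gamma$ minimizes the left side among curves with its endpoints.

Let $V$ be a $C^1$ field along $\gamma$ vanishing at both ends, and compare $\gamma$ with $\exp_\gamma(\varepsilon V)$ as $\varepsilon\downarrow0$. The first variation formula for the energy and Fatou's lemma for the term $U$ give
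$$\int\langle\gamma',\nabla_{\gamma'}V\rangle+\int\kappa\|V\|\ge0 .$$
The same holds for $-V$. In a parallel orthonormal frame, this says that the distributional derivative of $\gamma'$ is a function of norm at most $\kappa$. ∎

**Lemma 2.3.** *Let $\gamma:[0,1]\to M$ have Lipschitz velocity, and put $z(\tau)=\exp_{\gamma(\tau)}((1-\tau)\gamma'(\tau))$. Then $z$ is a Lipschitz curve from $\exp_{\gamma(0)}\gamma'(0)$ to $\gamma(1)$, and almost everywhere*
$$z'(\tau)=(1-\tau)\,(d\exp_{\gamma(\tau)})_{(1-\tau)\gamma'(\tau)}\big(\nabla_{\gamma'}\gamma'\big).$$

*Proof.* The point $z(\tau)$ is the base point of $\Phi_{1-\tau}(\gamma'(\tau))$, where $\Phi$ is the geodesic flow. The derivative of $\tau\mapsto\gamma'(\tau)\in TM$ is the generator of $\Phi$ plus the vertical lift of $\nabla_{\gamma'}\gamma'$. The contribution of the generator cancels the derivative in the time $1-\tau$. The vertical part gives the formula. ∎

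## 3. CONVERGENCE CRITERION

Let $L$ be positive and nondecreasing on $[0,\infty)$. We take it right-continuous, which changes no integral. Define $A$, $r_0$ and $b$ by
$$A(t)=\int_0^tL(u)\,du,\qquad A(r_0)=1,\qquad b=\int_0^{r_0}L(u)u\,du .$$
The function $A$ is convex. For $\theta\ge1$ put $L_\theta(u)=\theta L(\theta u)$ and
$$\psi_\theta(t,s):=\int_0^sL_\theta(t+u)(s-u)\,du=s^2\int_0^1L_\theta(t+\tau s)(1-\tau)\,d\tau .$$
Write $\psi=\psi_1$. The quotient $\psi_\theta(t,s)/s^2$ is nondecreasing in both variables.

**Definition 3.1.** The map $f$ satisfies the *$L$-average Gram condition* on $B(p_0,r)$ if, for all $\mu,\lambda\in K^\circ$, the function $G_{\mu\lambda}$ is locally Lipschitz on this ball and satisfies there
$$\operatorname{lip}G_{\mu\lambda}(p)\le L(d(p_0,p))\,\big(\|\mu\|_0\|\lambda\|_p+\|\lambda\|_0\|\mu\|_p\big). \tag{3.1}$$

For a single equation or inequality, this is a condition on the function $\|\operatorname{grad}f\|$ only. We first compare it with (1.2).

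**Proposition 3.1.** *Suppose that $W_{p_0}$ is onto and that (1.2) holds whenever $d(p_0,p)+l(c)<r$. Then $f$ satisfies the $L$-average Gram condition on $B(p_0,r)$, and*
$$R_\mu(p,v)\le\|\mu\|_0\,\psi(d(p_0,p),\|v\|)\quad\text{for }\mu\in K^\circ,\ d(p_0,p)+\|v\|<r .$$
*The same is true if the left side of (1.2) is replaced by $\|W_{p_0}^{-1}(Df(q)P_{c,q,p}-Df(p))\|$, as in [6].*

*Proof.* Let $Q=Df(q)P_{c,q,p}-Df(p)$, and let $I$ be the integral in (1.2). Under either hypothesis, each unit vector $u\in T_pM$ admits a vector $w$ with $\|w\|\le I$ and $Df(p_0)w\in Qu+K$. Hence, for $\mu\in K^\circ$,
$$\langle\mu,Qu\rangle\ge\langle X_\mu(p_0),w\rangle\ge-I\|\mu\|_0 .$$
As $u$ is arbitrary,
$$\|P_{c,q,p}^{-1}X_\mu(q)-X_\mu(p)\|=\|Q^*\mu\|\le I\|\mu\|_0 .$$
Integration along $\tau\mapsto\exp_p(\tau v)$ gives the bound on $R_\mu$. The same inequality gives
$$|G_{\mu\lambda}(q)-G_{\mu\lambda}(p)|\le I\,(\|\mu\|_0\|\lambda\|_q+\|\lambda\|_0\|\mu\|_p),$$
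and the Gram condition follows by taking $c$ short and minimizing. ∎

**Lemma 3.1.** *Assume the $L$-average Gram condition on $B(p_0,r)$. Let $d(p_0,p)\le t$, and let $p$ be joined to $q$ in this ball by a piecewise $C^1$ curve of length at most $l$. Then, for $\mu\in K^\circ$,*
$$\big|\|\mu\|_q-\|\mu\|_p\big|\le\|\mu\|_0\,(A(t+l)-A(t)).$$
*In particular, $\|\mu\|_p\ge(1-A(t))\|\mu\|_0$.*

*Proof.* Let $\ell(\tau)$ be arc length along the curve and $y(\tau)$ the value of $G_{\mu\mu}$ on it. By (3.1), $|y'|\le2\|\mu\|_0L(t+\ell)\ell'\sqrt y$ almost everywhere. Integrate the resulting bound for $(\sqrt{y+\varepsilon})'$ and let $\varepsilon\downarrow0$. For the last assertion, use a minimizing geodesic from $p_0$ to $p$. ∎

The next proposition is the key estimate. In the directions of $H(p)$, the Gram condition controls the Taylor remainder.

**Proposition 3.2.** *Assume the $L$-average Gram condition on $B(p_0,r)$, and let $\theta\ge2+\sigma(r)$ and $\theta r\le r_0$. Let $d(p_0,p)\le t$, $v\in H(p)$, $s=\|v\|$ and $t+s<r$. Put*
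$$q=\exp_pv,\qquad\Delta=\frac{\psi_\theta(t,s)}{1-A(\theta(t+s))}.$$
*If $t+s+\Delta<r$, then $R_\mu(p,v)\le\Delta\|\mu\|_q$ for all $\mu\in K^\circ$.*

*Proof.* We may suppose $s>0$. Approximating $v$ by vectors of the same norm, we may also suppose $v=-X_\lambda(p)$ with $\lambda\in K^\circ$.

*Step 1: constants.* Put
$$\alpha=A(\theta(t+s))<1,\qquad\delta=\frac{\alpha}{\theta-\alpha}\le\frac12,\qquad S=(1+\delta)s,\qquad a=1-A(t).$$
Note that $1+\delta=(1-\alpha/\theta)^{-1}$. Convexity of $A$ gives $A(t+s)\le\alpha/\theta$ and $A(t+S)\le(1+\delta)\alpha/\theta=\delta$. Therefore
$$A(t+S)-A(t)\le\delta a. \tag{3.2}$$
Since $S\le\theta s$, we have $\theta\psi(t,S)\le(1+\delta)^2\psi_\theta(t,s)$. Also $(1-\alpha/\theta)^3\ge1-\alpha$, because $\theta\ge3$. Hence
$$\frac{\theta\,\psi(t,S)}{1-A(t+s)}\le\frac{\psi_\theta(t,s)}{(1-\alpha/\theta)^3}\le\Delta. \tag{3.3}$$

Let $N=\|\mu\|_q/(1-A(t+s))$. Lemma 3.1 gives $\|\lambda\|_0\le s/a$, $\|\mu\|_0\le N$, and
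$$\|\mu\|_p\le\|\mu\|_q+N(A(t+s)-A(t))=Na .$$
Call a point $w$ *reachable* if it is joined to $p$ in $B(p_0,r)$ by a piecewise $C^1$ curve of length at most $S$. By Lemma 3.1 and (3.2), such a point satisfies
$$\|\lambda\|_w\le S,\qquad\|\lambda\|_0\|\mu\|_w\le\frac sa\,Na(1+\delta)=NS. \tag{3.4}$$

*Step 2: a gradient line.* Let $\gamma:[0,T)\to B(p_0,r)$ be a non-extendable solution of $\gamma'=-X_\lambda(\gamma)$ with $\gamma(0)=p$, and let $\ell(\tau)$ be its arc length. By (3.4), its speed is at most $S$ as long as $\ell\le S$. Hence $\|\gamma'(\tau)\|\le S$ and $\ell(\tau)\le S\tau$ for $\tau<\min\{T,1\}$.

Apply Lemma 2.2 with $U=\frac12G_{\lambda\lambda}$. By (3.1) and (3.4),
$$\|\nabla_{\gamma'}\gamma'\|\le\kappa(\tau):=\|\lambda\|_0\,S\,L(t+S\tau).$$
The function $m(\tau)=\ell(\tau)+(1-\tau)\|\gamma'(\tau)\|$ satisfies $m\le S$, $m(0)=s$ and $m'\le(1-\tau)\kappa$. Using (3.3), we obtain
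$$t+m(\tau)\le t+s+\psi(t,S)/a\le t+s+\Delta<r. \tag{3.5}$$
Up to time $\min\{T,1\}$, then, $\gamma$ has bounded speed and stays in a compact subset of the ball. So $T>1$, and these estimates hold on $[0,1]$.

We have $(f_\mu\circ\gamma)'=-G_{\mu\lambda}(\gamma)$, which is Lipschitz. By (3.1) and (3.4),
$$|(f_\mu\circ\gamma)''|\le2NS^2L(t+S\tau)\quad\text{almost everywhere}.$$
As $\gamma'(0)=v$, Taylor's formula gives
$$|f_\mu(\gamma(1))-f_\mu(p)-\langle X_\mu(p),v\rangle|\le2N\psi(t,S). \tag{3.6}$$

*Step 3: return to the geodesic.* Let $z$ be the curve of Lemma 2.3, from $q$ to $\gamma(1)$. Following $\gamma$ up to time $\tau$ and then its tangent geodesic, we arrive at $z(\tau)$ along a curve of length $m(\tau)\le S$. By (3.5), $z(\tau)$ is reachable and $\|z'\|\le\sigma(r)(1-\tau)\kappa$. Thus (3.4) gives
$$|f_\mu(q)-f_\mu(\gamma(1))|\le\sigma(r)\int_0^1\|\mu\|_{z(\tau)}(1-\tau)\kappa(\tau)\,d\tau\le\sigma(r)N\psi(t,S).$$
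Adding (3.6) and using (3.3), we conclude that $R_\mu(p,v)\le\theta N\psi(t,S)\le\Delta\|\mu\|_q$. ∎

For $\xi>0$ and $\theta\ge1$, define the majorizing function and its Newton sequence by
$$\phi(t)=\xi-t+\psi_\theta(0,t),\qquad t_0=0,\qquad t_{k+1}=t_k-\phi(t_k)/\phi'(t_k).$$
Then $\phi'(t)=A(\theta t)-1$ and $t_1=\xi$. For $\theta=1$ this is the majorant of [13].

**Lemma 3.2** (cf. [14]). *If $\theta\xi\le b$, then $\phi$ has a unique zero $r_1$ in $(0,r_0/\theta]$, and $r_1<r_0/\theta$ when $\theta\xi<b$. Moreover $r_1\le2\xi$, the sequence $\{t_k\}$ increases strictly to $r_1$, and*
$$t_{k+2}-t_{k+1}=\frac{\psi_\theta(t_k,t_{k+1}-t_k)}{1-A(\theta t_{k+1})}. \tag{3.7}$$

*Proof.* On $[0,r_0/\theta]$ the function $\phi$ is strictly convex and decreases from $\xi$ to $\xi-b/\theta$. This gives $r_1$ and the monotone convergence of Newton's method. Taylor's formula gives (3.7). Finally, $-\phi'$ is concave and nonnegative on $[0,r_1]$ and equals $1$ at $0$. So $\xi=\int_0^{r_1}(-\phi')\ge r_1/2$. ∎

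We can now prove the first main theorem.

**Theorem 3.1.** *Let $\theta\ge1$ and $\xi>0$. Suppose that $\Lambda(p_0)\neq\emptyset$, that*
$$d(0,\Lambda(p_0))\le\xi\le b/\theta,$$
*and that $f$ satisfies the $L$-average Gram condition on $B(p_0,r_1)$. If $\theta<2+\sigma(2\xi)$, suppose in addition that*
$$R_\mu(p,v)\le\|\mu\|_0\,\psi_\theta(d(p_0,p),\|v\|)\quad\text{for }\mu\in K^\circ,\ v\in H(p),\ d(p_0,p)+\|v\|<r_1. \tag{3.8}$$
*Then Algorithm 1.1 is well-defined and converges to a solution $p^*$ of (1.1). For all $k\ge0$,*
$$\|v_k\|\le t_{k+1}-t_k,\qquad d(p_k,p^*)\le r_1-t_k, \tag{3.9}$$
$$\|v_{k+1}\|\le(t_{k+2}-t_{k+1})\Big(\frac{\|v_k\|}{t_{k+1}-t_k}\Big)^2. \tag{3.10}$$
*In particular, if $\theta\xi<b$, then*
$$\|v_{k+1}\|\le\frac{\theta L(\theta r_1)}{2(1-A(\theta r_1))}\,\|v_k\|^2 .$$

*Proof.* We show by induction that $v_k$ exists, $d(p_0,p_k)\le t_k$ and $\|v_k\|\le t_{k+1}-t_k$. This holds for $k=0$. Assume it for $k$, so that $d(p_0,p_{k+1})\le t_{k+1}$.

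Define $\Delta$ as in Proposition 3.2, with $t=t_k$ and $s=\|v_k\|$. By (3.7) and monotonicity,
$$\Delta\le(t_{k+2}-t_{k+1})\Big(\frac{s}{t_{k+1}-t_k}\Big)^2,\qquad t_k+s+\Delta\le t_{k+2}<r_1 .$$
By Lemma 2.1(i), $v_k\in H(p_k)$. We claim that
$$R_\mu(p_k,v_k)\le\Delta\|\mu\|_{p_{k+1}}\quad\text{for all }\mu\in K^\circ .$$
If $\theta\ge2+\sigma(2\xi)$, this is Proposition 3.2 with $r=r_1\le2\xi$. Otherwise it follows from (3.8), because Lemma 3.1 gives $\|\mu\|_{p_{k+1}}\ge(1-A(\theta(t_k+s)))\|\mu\|_0$.

By Lemma 2.1(ii), $v_{k+1}$ exists and $\|v_{k+1}\|\le\Delta$. This proves (3.10) and completes the induction. Lemma 2.1(iii) and summation give convergence and (3.9). The last assertion follows from (3.7) and (3.10). ∎

**Remark 3.1.** If $W_{p_0}$ is onto, then $W_{p_0}^{-1}(y-f(p_0))\subset\Lambda(p_0)$ for every $y\in K$. Hence $d(0,\Lambda(p_0))\le\|W_{p_0}^{-1}\|\,d(f(p_0),K)$. By Proposition 3.1, the case $\theta=1$ therefore contains [13, Theorem 3.1], with the same threshold, ball and estimates. That case is the classical argument in dual form. The main new point is that (3.8) is not needed once $\theta\ge2+\sigma(2\xi)$.

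## 4. CONVERGENCE CRITERION UNDER A LIPSCHITZ–HÖLDER CONDITION

If the Gram matrix is not Lipschitz, gradient lines may have unbounded acceleration, and Lemma 2.2 is unavailable. Under the condition below, a gradient line of length $s$ can only be placed within $O(s^{3/2})$ of its tangent geodesic. We shall show that the components of this displacement along the gradients are nevertheless $O(s^2)$. It suffices to treat two functions at a time.

**Proposition 4.1.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $g=(g_1,g_2):M\to\mathbb R^2$ be $C^1$, with Gram matrix $\Gamma=Dg\,Dg^*$. Suppose that $\operatorname{grad}g_1(p)$ and $\operatorname{grad}g_2(p)$ are unit vectors, not necessarily independent, and let $\Pi$ be their span. Let $\omega,s>0$ satisfy $\omega s\le c_0$. Assume that the sectional curvatures on $B(p,3s)$ lie in $[-\omega^2,\omega^2]$, and that*
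$$\|\Gamma(\exp_px)-\Gamma(p)\|\le\omega\|x\|+(\omega\,d(x,\Pi))^{2/3}\quad\text{for }x\in T_pM,\ \|x\|<3s. \tag{4.1}$$
*Then $v=s\operatorname{grad}g_1(p)$ satisfies*
$$g_2(\exp_pv)-g_2(p)-\langle\operatorname{grad}g_2(p),v\rangle\le C_0\,\omega s^2 .$$

*Proof.* Put $h=\omega s$. Divide all lengths by $s$ and replace $g$ by $(g-g(p))/s$. This leaves $\Gamma$ unchanged, and reduces us to $s=1$, $\omega=h$ and $g(p)=0$. All constants in $O(\cdot)$ are absolute, and $h$ is smaller than a suitable absolute constant.

Pull back $g$ and the metric by $\exp_p$ to the ball $|x|<3$ in $T_pM$. In this proof $|\cdot|$ and $\langle\cdot,\cdot\rangle$ are Euclidean, while gradients refer to the pulled-back metric. By Rauch's comparison theorem [3, Chapter 10], the length of a Euclidean unit vector at $x$ lies between $\sin(h|x|)/(h|x|)$ and $\sinh(h|x|)/(h|x|)$. It is therefore $1+O(h^2|x|^2)$.

For $\nu\in\mathbb R^2$ put $g_\nu=\langle\nu,g\rangle$ and $E\nu=\operatorname{grad}g_\nu(0)$. Thus $\Pi$ is the range of $E$, and $\Gamma(0)=E^*E$. For each $\nu$ of $\ell^1$-norm at most $2$, fix a solution of
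$$\gamma_\nu'=\operatorname{grad}g_\nu(\gamma_\nu),\qquad\gamma_\nu(0)=0 .$$
By (4.1), its Euclidean speed is at most $5/2$ for small $h$, so it exists on $[0,1]$. The vector $y_\nu(u):=\gamma_\nu(u)/u$ tends to $E\nu$ as $u\downarrow0$.

For $0<u\le1$ and $m\ge0$, put
$$\Sigma(u,m)=\{x:|x|\le5u/2,\ d(x,\Pi)\le um\},\qquad\varepsilon=hu+(hum)^{2/3}.$$
This set is convex, and $\Gamma=E^*E+O(\varepsilon)$ on it. We record three consequences.

First, $(g\circ\gamma_\nu)'=\Gamma(\gamma_\nu)\nu$. So if $\gamma_\nu([0,u])\subset\Sigma(u,m)$, then for $\tau\le u$
$$g(\gamma_\nu(\tau))=\tau E^*E\nu+O(\varepsilon u),\qquad|\gamma_\nu'(\tau)|^2=|E\nu|^2+O(\varepsilon). \tag{4.2}$$

Second, let $x,x'\in\Sigma(u,m)$ and $\eta\in\mathbb R^2$ with $|\eta|\le4$. On the segment from $x$ to $x'$, the number $u\,dg_\eta(x'-x)$ is at most half the sum of the squared Riemannian lengths of $x'-x$ and $u\operatorname{grad}g_\eta$. Integration gives
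$$u\,(g_\eta(x')-g_\eta(x))\le\tfrac12|x'-x|^2+\tfrac12u^2|E\eta|^2+O(\varepsilon u^2). \tag{4.3}$$

Third, (4.3) shows that
$$g(x')-g(x)=uE^*E\eta+O(\varepsilon u)\ \Longrightarrow\ |x'-x|^2\ge u^2|E\eta|^2-O(\varepsilon u^2). \tag{4.4}$$

*Step 1: gradient lines are nearly straight.* Fix $\nu$ and let
$$m(u)=\sup_{0<\tau\le u}|y_\nu(\tau)-E\nu|.$$
This is finite and nondecreasing, and $\gamma_\nu([0,u])\subset\Sigma(u,m(u))$. Use (4.2), and (4.4) with $x=0$, $x'=\gamma_\nu(u)$ and $\eta=\nu$. We get
$$\int_0^u|\gamma_\nu'-y_\nu(u)|^2=\int_0^u|\gamma_\nu'|^2-\frac{|\gamma_\nu(u)|^2}{u}=O(\varepsilon u).$$
The Cauchy–Schwarz inequality on $[0,u/2]$ yields
$$|y_\nu(u/2)-y_\nu(u)|=O(\varepsilon^{1/2})=O\big((hu)^{1/2}+(hu\,m(u))^{1/3}\big).$$
For $\tau\le u$, sum this estimate over the scales $2^{-j}\tau$, $j\ge0$. Since $m$ is nondecreasing,
$$m(u)=O\big((hu)^{1/2}+(hu\,m(u))^{1/3}\big).$$
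Whichever term on the right is larger, we obtain an absolute constant $C_1$ such that
$$|y_\nu(u)-E\nu|\le m(u)\le C_1(hu)^{1/2}. \tag{4.5}$$
Thus $\Sigma_u:=\Sigma(u,C_1(hu)^{1/2})$ contains every $\gamma_\nu([0,u])$. On $\Sigma_u$, the estimates (4.2)–(4.4) hold with $\varepsilon=O(hu)$.

*Step 2: inner products are nearly preserved.* Let $e_1,e_2$ be the standard basis of $\mathbb R^2$, and from now on let $\nu=e_1-e_2$. For $a\in\{\frac12,1\}$ put
$$\nu_1=a\nu,\qquad\nu_2=e_2,\qquad\nu_3=-ae_1-(1-a)e_2,$$
$$x_1=\gamma_\nu(au),\qquad x_2=\gamma_{\nu_2}(u),\qquad x_3=\gamma_{\nu_3}(u).$$
Then $\nu_1+\nu_2+\nu_3=0$, each $x_i$ lies in $\Sigma_u$, and $g(x_i)=uE^*E\nu_i+O(hu^2)$. Define
$$d_{ij}=\langle x_i,x_j\rangle-u^2\langle E\nu_i,E\nu_j\rangle .$$
The speed estimate in (4.2) gives $d_{ii}\le O(hu^3)$. By (4.4) with $\eta=\nu_i-\nu_j$, we have $d_{ii}+d_{jj}-2d_{ij}\ge-O(hu^3)$. So all nine numbers $d_{ij}$ are bounded above by $O(hu^3)$.

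Their sum equals $|x_1+x_2+x_3|^2\ge0$. Hence each is also bounded below by $-O(hu^3)$. For $d_{12}$ this means
$$\langle y_\nu(au),y_{e_2}(u)\rangle=\langle E\nu,Ee_2\rangle+O(hu).$$
Subtracting the cases $a=1$ and $a=\frac12$ gives
$$\langle y_\nu(u)-y_\nu(u/2),\,y_{e_2}(u)\rangle=O(hu).$$
By (4.5), replacing $y_{e_2}(u)$ by $Ee_2$ changes the left side by $O(hu)$. Now sum over $u=2^{-j}$, $j\ge0$. Together with (4.5), this shows that $z:=\gamma_\nu(1)-E\nu$ satisfies
$$\langle z,Ee_2\rangle=O(h),\qquad|z|^2=O(h). \tag{4.6}$$

*Step 3: conclusion.* The points $x=\gamma_\nu(1)$ and $x'=Ee_1=v$ lie in $\Sigma_1$, and $x'-x=Ee_2-z$. By (4.3) with $u=1$ and $\eta=e_2$, and by (4.6),
$$g_2(v)-g_2(x)\le\tfrac12|Ee_2-z|^2+\tfrac12+O(h)=1+O(h).$$
By (4.2), $g_2(x)=\langle Ee_2,v\rangle-1+O(h)$. Hence $g_2(v)\le\langle Ee_2,v\rangle+O(h)$, as required. ∎

For $w\in T_pM$, let $w^\perp$ be the orthogonal projection of $w$ onto $\ker Df(p)$. Here is the second main theorem.

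**Theorem 4.1.** *There is an absolute constant $c_*>0$, independent of $M$, $K$ and the dimensions, with the following property. Let $\omega,\xi>0$, and suppose that $\Lambda(p_0)\ne\emptyset$ and*
$$d(0,\Lambda(p_0))\le\xi\le c_*/\omega .$$
*Assume that the sectional curvatures on $B(p_0,3\xi)$ lie in $[-\omega^2,\omega^2]$, and that*
$$|G_{\mu\lambda}(\exp_pw)-G_{\mu\lambda}(p)|\le\|\mu\|_0\|\lambda\|_0\Big(\omega\|w\|+(\omega\|w^\perp\|)^{2/3}\Big) \tag{4.7}$$
*whenever $\mu,\lambda\in K^\circ$ and $d(p_0,p)+\|w\|<3\xi$. Then Algorithm 1.1 is well-defined and converges to a solution $p^*$ of (1.1). For all $k\ge0$,*
$$\|v_{k+1}\|\le\frac{\omega}{2c_*}\|v_k\|^2,\qquad\|v_k\|\le\Big(\frac12\Big)^{2^k-1}\xi,\qquad d(p_k,p^*)\le2\|v_k\|. \tag{4.8}$$

*Proof.* Take $c_*=\min\{1/24,\ c_0/8,\ 1/(32C_0)\}$. By (4.7) at $p_0$,
$$\tfrac12\|\mu\|_0^2\le\|\mu\|_p^2\le\tfrac32\|\mu\|_0^2\quad\text{for }\mu\in K^\circ,\ p\in B(p_0,3\xi). \tag{4.9}$$
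Let $v\in H(p)$ and $s=\|v\|$, with $d(p_0,p)+3s\le3\xi$, and put $q=\exp_pv$. We claim that
$$R_\mu(p,v)\le16C_0\,\omega s^2\|\mu\|_q\quad\text{for }\mu\in K^\circ. \tag{4.10}$$
This is trivial if $s=0$. It also holds if $\|\mu\|_0=0$, since then $f_\mu$ is constant on the ball by (4.9).

In the remaining case we may assume, by approximation, that $v=-X_\lambda(p)$ with $\lambda\in K^\circ$. Put
$$g_1=-f_\lambda/\|\lambda\|_p,\qquad g_2=f_\mu/\|\mu\|_p .$$
Their gradients at $p$ are orthogonal to $\ker Df(p)$, so $\|w^\perp\|\le d(w,\Pi)$. By (4.7) and (4.9), each entry of $\Gamma(\exp_pw)-\Gamma(p)$ has absolute value at most twice the bracket in (4.7). The operator norm is then at most four times that bracket. Since $8^{2/3}=4$, condition (4.1) holds with $8\omega$ in place of $\omega$. Proposition 4.1 gives $R_\mu(p,v)\le8C_0\omega s^2\|\mu\|_p$, and (4.9) yields (4.10).

Now suppose that $v_k$ exists and $d(p_0,p_k)+3\|v_k\|\le3\xi$, as is the case for $k=0$. By Lemma 2.1 and (4.10), $v_{k+1}$ exists and
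$$\|v_{k+1}\|\le\frac{\omega}{2c_*}\|v_k\|^2\le\frac{\|v_k\|^2}{2\xi}\le\frac12\|v_k\| .$$
Consequently $d(p_0,p_{k+1})+3\|v_{k+1}\|\le3\xi$, and the induction continues. These inequalities and Lemma 2.1(iii) give convergence and (4.8). ∎

## 5. SPECIAL CASES AND EXAMPLES

### 5.1. Kantorovich's type theorem

**Corollary 5.1.** *Let $L$ be constant, $\Lambda(p_0)\ne\emptyset$, and $\xi>0$ with $\xi\ge d(0,\Lambda(p_0))$. Put $\theta=2+\sigma(2\xi)$, assume $2\theta L\xi\le1$, and set*
$$r_1=\frac{1-\sqrt{1-2\theta L\xi}}{\theta L},\qquad\rho=\frac{1-\sqrt{1-2\theta L\xi}}{1+\sqrt{1-2\theta L\xi}}.$$
*If $f$ satisfies the $L$-average Gram condition on $B(p_0,r_1)$, then Algorithm 1.1 converges to a solution $p^*$ of (1.1), and $d(p_k,p^*)\le\rho^{2^k-1}r_1$. On Euclidean spaces and round spheres the criterion is $L\xi\le1/6$.*

*Proof.* Here $b=1/(2L)$, and $\phi(t)=\xi-t+\theta Lt^2/2$ has zeros $r_1$ and $r_2=r_1/\rho$. Each Newton step squares the ratio $(r_1-t_k)/(r_2-t_k)$. So $r_1-t_k\le\rho^{2^k}r_2$, and Theorem 3.1 applies. ∎

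### 5.2. Mappings not covered by the Lipschitz condition

**Example 5.1.** Let $M=\mathbb R^2$, $K=\{0\}$ and $f(x,y)=x+|y|^a/a$, where $1<a<2$. Then
$$\operatorname{grad}f=(1,|y|^{a-1}\operatorname{sgn}y),\qquad G:=\|\operatorname{grad}f\|^2=1+|y|^{2a-2}.$$
On an open ball meeting the line $y=0$, the derivative is not Hölder of any exponent above $a-1$. So (1.2) fails there.

For $a=3/2$ we have $G=1+|y|$. The Gram condition holds with $L=1/2$ for every $p_0$.

For $a=4/3$, the function $G=1+|y|^{2/3}$ is not Lipschitz. At the point $p=(x,y)$, write $w=l\,(1,y^{1/3})+w^\perp$, so that $|l|\le\|w\|$. The inequality $\big||1+t|^{2/3}-1\big|\le|t|$ gives
$$\big||y+ly^{1/3}|^{2/3}-|y|^{2/3}\big|\le|l| .$$
Hence $|G(p+w)-G(p)|\le\|w\|+\|w^\perp\|^{2/3}$. Thus (4.7) holds with $\omega=1$ for every $p_0$, although $Df$ is only $1/3$-Hölder.

For $a<4/3$, take $p_0=(x,y)$ with $y>0$ small and $x$ chosen so that $f(p_0)=G(p_0)y^{2-a}$. Then $v_0=-(y^{2-a},y)$ and $\|v_1\|=f(p_1)=(1-1/a)y^a$. As $y\downarrow0$, the point $p_0$ tends to the origin, and
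$$\|v_1\|/\|v_0\|^2\sim(1-1/a)\,y^{3a-4}\to\infty .$$

So Theorem 4.1 reaches the smallest exponent in this family for which a uniform quadratic estimate holds. This does not settle whether the exponent $2/3$ in (4.7) can be lowered while the term $\omega\|w\|$ is kept.

**Example 5.2.** There is also a gain for smooth maps. Let $M=\mathbb R^2$, $K=(-\infty,0]$ and $p_0=(1,0)$. Let $f$ be smooth, with
$$f(x)=\|x\|+\varepsilon x_2-\tfrac1{10}\quad\text{for }\|x\|\ge\tfrac1{20}.$$
Take $\xi=\|v_0\|=0.9/\sqrt{1+\varepsilon^2}$. On $B(p_0,0.95)$ we have
$$\|\operatorname{grad}f\|^2=1+\varepsilon^2+2\varepsilon x_2/\|x\|,$$
so the Gram condition holds there with a constant $L=O(\varepsilon)$. Since $r_1\to0.9$ as $\varepsilon\to0$, Corollary 5.1 applies for small $\varepsilon>0$.

On the other hand, $0.9>\sin(\pi/3)$. For small $\varepsilon$, the ball $B(p_0,\xi)$ therefore contains a point $x$ with $\|Df(x)-Df(p_0)\|>\|Df(p_0)\|$. The hypotheses of [13, Theorem 3.1] exclude this for every $L$, because their ball contains $B(p_0,\xi)$ and the integral in (1.2) is at most $1$ on it.

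### 5.3. The factor $2+\sigma$

**Example 5.3.** Let $M=\mathbb R^2$, $K=\{0\}\subset\mathbb R^2$, $p_0=0$ and
$$f(x,y)=\Big(x-xy-\xi,\ \ y+\tfrac12y^2+\tfrac32x^2\Big).$$
Then
$$Df\,Df^*=I+2\begin{pmatrix}-y&x\\x&y\end{pmatrix}+\text{quadratic terms}.$$
The matrix in parentheses has norm $\sqrt{x^2+y^2}$. Hence the Gram condition holds on $B(0,2\xi)$ with a constant $L=1+O(\xi)$.

We have $v_0=(\xi,0)$, $f(p_1)=(0,\frac32\xi^2)$ and $Df(p_1)=I+O(\xi)$. Therefore
$$\|v_1\|=\big(\tfrac32+O(\xi)\big)\xi^2,\qquad t_2-t_1=\big(\tfrac\theta2+O(\xi)\big)\xi^2 .$$
For each $\theta<3$, estimate (3.9) fails when $\xi$ is small. So $3$ is the least factor for which (3.8) can be dropped from Theorem 3.1 in Euclidean spaces.

**Example 5.4.** Let $M$ be the hyperbolic upper half-plane and $K=\{0\}\subset\mathbb R$. The function $\beta(x,y)=-\log y$ has unit gradient and Hessian of norm $1$. Along the unit-speed geodesic $c(u)=(\tanh u,\operatorname{sech}u)$ it equals $\log\cosh u$.

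For $a\ge1$ put
$$p_\pm=c(\pm a),\qquad w_\pm=\pm c'(\pm a)-\operatorname{grad}\beta(p_\pm).$$
Then $\|w_\pm\|^2=2-2\tanh a\le4e^{-2a}$. Fix a smooth cutoff $\chi$ that equals $1$ near $0$ and vanishes on $[1,\infty)$. Define
$$g_\pm(\exp_{p_\pm}z)=\chi(\|z\|)\langle w_\pm,z\rangle,\qquad f=\beta-\log\cosh a+2a+g_++g_- .$$
We have $f(p_\pm)=2a$ and $\operatorname{grad}f(p_\pm)=\pm c'(\pm a)$. Started at $p_0=p_+$, Algorithm 1.1 alternates between $p_+$ and $p_-$, with steps of length $\xi=2a$.

By the homogeneity of $M$, the gradients and Hessians of $g_\pm$ are $O(e^{-a})$. For large $a$, the Gram condition therefore holds on all of $M$ with a constant $L=O(e^{-\xi/2})$. So on this manifold the factor $2+\sigma(2\xi)$ cannot be replaced by any quantity that is $o(e^{\xi/2}/\xi)$ as $\xi\to\infty$. In particular, no absolute constant works on all manifolds.
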